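\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{A}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ez}{\mathbb{E}_{\pi_0}}
\newcommand{\Eo}{\mathbb{E}_{\pi_1}}
\newcommand{\Enc}{\mathsf{Enc}}

\title{Off-Policy Evaluation in General Action Spaces Is Hard\\ If and Only If Public-Key Encryption Exists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In large action spaces a policy is often a program that can be run, but whose action probabilities cannot be computed.
Balanced off-policy evaluation (B-OPE) handles this by reading importance weights off a classifier that tells two policies apart.
Its guarantees need a classifier close to the Bayes rule, and no efficient classifier may be close.
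We show that it is enough to compete with the best \emph{polynomial-time} classifier.
The squared bias is at most a constant times this computational regret, unless the bandit problem can itself be turned into a public-key encryption scheme.
It follows that all efficiently generated bandit problems with overlap can be evaluated in polynomial time if and only if infinitely-often public-key encryption does not exist.
Without any cryptographic assumption, we also show that B-OPE matches, within a factor of four, every efficient estimator that is accurate for all efficient rewards.
Finally, we determine the exact source of hardness for black-box logging policies and for sequential problems.
\end{abstract}

Off-policy evaluation (OPE) estimates the value of a proposed policy from data logged under a different one.
If the ratio of the two policies is bounded and known, importance sampling solves the problem for every bounded reward.
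When actions are rankings, trajectories or texts, however, a policy is usually available only as a sampler, and computing the probability of one action means summing over all of the sampler's internal randomness.
The logs and the samplers still determine the value of the proposed policy to high accuracy.
The question is whether that value can be computed.

\citet{sondhi2020} proposed B-OPE with this situation in mind.
They train a classifier to distinguish the actions of the two policies and use its odds as weights.
Their thesis is that minimizing the classification loss minimizes imbalance, and with it the error of the estimate.
Their analysis measures the classifier against the Bayes rule, so it applies when the density ratio can be learned.
Doubly robust guarantees similarly require that the ratio or the reward can be learned.
If one-way functions exist, neither can be learned in general, even with the code of both policies in hand.

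We show that the thesis survives.
Suppose that no efficient classifier has a noticeably smaller loss than ours.
Then no efficient observer can distinguish the reweighted logs from the proposed policy.
If the estimate is still biased, the reward does distinguish them.
The environment then holds a secret that separates two distributions which anyone can sample and no one else can separate, and this is public-key encryption.

Our contributions are the following.
\begin{enumerate}
\item We bound the squared bias of efficient weights by their regret against efficient classifiers, at every inverse-polynomial scale, unless an explicit encryption scheme built from the problem is secure (Theorem~\ref{thm:regret}).
\item We deduce that OPE from samplers is hard if and only if public-key encryption exists. On each problem that does not yield encryption, a universal form of B-OPE attains any fixed accuracy, with the sample size that known propensities would require up to a constant (Theorem~\ref{thm:main}).
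\item We prove unconditionally that B-OPE with sample splitting succeeds whenever any efficient estimator succeeds for all efficient rewards (Theorem~\ref{thm:complete}).
\item We characterize hardness under the other forms of access in Table~\ref{tab:map} (Theorems~\ref{thm:blackbox} and~\ref{thm:seq}).
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Setting & Access to the logging policy & OPE is hard if and only if there exists\\
\midrule
bandit & logs, with or without black-box calls & a one-way function\\
bandit & code of the sampler & public-key encryption\\
episodes, history-based policies & code of the sampler & public-key encryption\\
episodes, private policy memory & code of the sampler & key agreement\\
\bottomrule
\end{tabular}
\caption{The complexity of OPE under overlap. All primitives are in their infinitely-often form.}
\label{tab:map}
\end{table}

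Section~\ref{sec:background} sets up the problem.
Section~\ref{sec:method} describes the weights and bounds their bias.
Section~\ref{sec:theory} gives the characterizations, and Section~\ref{sec:related} discusses earlier work.
Longer proofs are in the appendix.

\section{Background and Problem Description}\label{sec:background}

Every algorithm receives a size parameter $\lambda$, and PPT means uniform probabilistic time polynomial in $\lambda$.
States and actions are bit strings of polynomial length, so there may be exponentially many actions.

A \emph{bandit problem} is a PPT generator $G$ of instances $\theta$.
The public part of an instance is $x=(\pi_0,\pi_1)$, a pair of randomized circuits that map states to actions.
The private part is the environment.
It consists of a circuit that draws a state $s$ together with a latent variable $z$, and a randomized circuit that maps $(s,z,a)$ to a reward $r\in\{0,1\}$.
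Rewards in $[0,1]$ reduce to this case by random rounding.
We write $\E_\pi$ for expectation given $\theta$ when actions follow $\pi$, and $\E$ for expectation over everything, including $\theta$.
The target is $V(\theta)=\Eo[r]$.
Actions depend only on $s$, so there is no confounding.
Our one statistical assumption is overlap.

\begin{assumption}\label{a:overlap}
There is an integer $\alpha$, independent of $\lambda$ and $\theta$, such that $\pi_1(a\mid s)\le\alpha\,\pi_0(a\mid s)$ for all actions $a$ and all states $s$ that can occur.
\end{assumption}

\subsection{Off-Policy Estimation}

An \emph{estimator} is a PPT algorithm that receives $x$, draws independent logged triples $(s_i,a_i,r_i)$ from the instance under $\pi_0$, and outputs $\hat V$.
Its risk is $\E(\hat V-V(\theta))^2$.

\begin{definition}
A problem is \emph{evaluable} if for every $\epsilon>0$ some estimator has risk at most $\epsilon$ for all large $\lambda$.
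\end{definition}

The estimator may depend on $G$ and $\epsilon$, but it never sees the environment.
With the true ratio $\rho=\pi_1/\pi_0$, importance sampling on $n$ triples has risk at most $\alpha/n$.
Since $x$ determines $\rho$, any failure to be evaluable is purely computational.

\subsection{Balance}

A \emph{weighting rule} is a PPT algorithm $w(x,s,a)$ with values in $[0,\alpha]$, run with fresh coins at each call.
A \emph{trained rule} may in addition draw its own independent log from the instance at each call.
The estimate $n^{-1}\sum_i w(x,s_i,a_i)\,r_i$ has bias
\[
b_w(\theta)=\Ez[w\,r]-\Eo[r],
\]
which is the imbalance of the reward.
We score rules by the loss
\begin{equation}\label{eq:loss}
L_\lambda(w)=\E\,\Ez[w^2]-2\,\E\,\Eo[w]=\E\,\Ez(w-\rho)^2-\E\,\Ez[\rho^2].
\end{equation}
This is a strictly proper loss for the classifier with odds $w$ \citep{kanamori2009,menon2016}, so it is one of the losses that B-OPE allows.
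By Cauchy--Schwarz, $\E b_w^2\le L_\lambda(w)-L_\lambda(\rho)$, which is the regret against the Bayes rule.\footnote{\citet{sondhi2020} state a bias bound that is linear in a Bregman divergence. These divergences are locally quadratic, so it is the squared bias that they control. We do not use their propositions. We also omit their action-matching factor, since $\rho$ already accounts for the proposed policy.}
This regret need not be small for any efficient rule.

\begin{proposition}\label{prop:nuisance}
If one-way functions exist in the standard sense, there is a bandit problem with $\alpha=2$ on which every trained rule has $\E\,\Ez(w-\rho)^2\ge1-o(1)$, and every PPT reward predictor trained on the logs has mean squared error at least $1/4-o(1)$, although the reward is deterministic.
\end{proposition}

Thus neither function can be predicted better than by a constant.
We therefore change the benchmark.

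\begin{definition}
Let $\Lambda\subseteq\mathbb N$ be infinite, and let $\Delta(\lambda)\ge1/\mathrm{poly}(\lambda)$ be computable in polynomial time.
A weighting rule $w$ has \emph{computational regret at most $\Delta$ on $\Lambda$} if, for every weighting rule $w'$, we have $L_\lambda(w)\le L_\lambda(w')+\Delta(\lambda)$ for all large $\lambda\in\Lambda$.
\end{definition}

\subsection{Cryptographic Primitives}

Consider a PPT protocol in which a sender holds a uniform sign $m$ and a receiver outputs a guess $m'$.
It is \emph{secure on $\Lambda$} if $\Pr(m'\ne m)$ and $|\E[m\,A(\text{transcript})]|$ are $\lambda^{-\omega(1)}$ along $\Lambda$, for every PPT $A$ with values in $[-1,1]$.
We say that \emph{key agreement} exists if some protocol is secure on an infinite set.
\emph{Public-key encryption} exists if this holds for a protocol with two messages, a public key from the receiver and a ciphertext from the sender.
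A polynomial-time function is \emph{one-way} if every PPT algorithm, for every $c$, inverts it on a random input with probability below $\lambda^{-c}$ for infinitely many $\lambda$.
These are the infinitely-often versions of the primitives, and we use them everywhere except in Proposition~\ref{prop:nuisance}.

The distinctions matter.
Key agreement has no black-box construction from one-way functions \citep{ir1989}, and there is no black-box way to reduce its number of rounds \citep{rudich1991}.

\section{Universal Balanced Importance Sampling}\label{sec:method}

Enumerate all probabilistic programs with a polynomial clock, with outputs clipped to $[0,\alpha]$, as $w_1\equiv1,w_2,w_3,\dots$.
The \emph{level-$k$ weight} $W_k$ of a logged pair $(s,a)$ is computed in three steps.
\begin{enumerate}
\item Draw $\lambda$ actions from each of $\pi_0(\cdot\mid s)$ and $\pi_1(\cdot\mid s)$.
\item Among $w_1,\dots,w_k$, select the classifier with the smallest empirical loss \eqref{eq:loss} on these draws.
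\item Return its odds at $(x,s,a)$.
\end{enumerate}
This is B-OPE with model selection by classification loss, where the classifier is allowed to read the policies' code.
It uses no rewards and no knowledge of $G$ beyond $\alpha$.
At each state the $k$ empirical losses have expected error $O(\alpha^2/\sqrt\lambda)$, so for fixed $k$,
\begin{equation}\label{eq:select}
L_\lambda(W_k)\le\min_{j\le k}L_\lambda(w_j)+o(1).
\end{equation}
An \emph{ensemble} is a finite convex combination $\sum_k\mu_kW_k$ with rational coefficients.

The following theorem is the basis of our positive results.

\begin{theorem}\label{thm:regret}
There is an absolute constant $K$ with the following property.
Let $w$ have computational regret at most $\Delta$ on $\Lambda$ for a bandit problem $G$.
Then either
\[
\E\,b_w^2\le K\Delta(\lambda)\qquad\text{for all large }\lambda\in\Lambda,
\]
or the public-key encryption scheme $\Enc(G,w,\Delta)$ constructed in Appendix~\ref{app:regret} is secure on an infinite subset of $\Lambda$.
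\end{theorem}

In this scheme the public key is a list of policies and states, and the secret key is the list of environments and latent variables behind them.
A ciphertext is a list of actions with noisy policy labels.
The receiver decrypts by correlating the labels with the rewards.
We call $G$ \emph{cryptographic} if one of the schemes $\Enc(G,w,\Delta)$ is secure on an infinite set.
On any other problem, computational regret $1/n$ gives risk at most $(K+\alpha^2)/n$ for polynomially large $n$, however far $w$ is from $\rho$.

\section{Theoretical Properties}\label{sec:theory}

We proceed in three steps:
\begin{enumerate}
\item We characterize when bandit problems are evaluable.
\item We compare B-OPE with all other efficient estimators.
\item We show how the answer changes for black-box policies and for episodes.
\end{enumerate}

One obstacle is that no single level need be good for all large $\lambda$, because each level may be beaten by a slower classifier on its own sparse set of sizes.
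Ensembles remove this obstacle.

\begin{lemma}\label{lem:mazur}
Let $e_k(\lambda)\ge0$ be uniformly bounded and let $\epsilon\ge0$.
Suppose that $\limsup_k\bar e_k\le\epsilon$ whenever $\bar e$ is a coordinatewise limit of $(e_k(\lambda))_{k\ge1}$ along a sequence $\lambda\to\infty$.
Then for each $\epsilon'>\epsilon$ there is a finitely supported rational probability vector $\mu$ with $\limsup_\lambda\sum_k\mu_ke_k(\lambda)<\epsilon'$.
\end{lemma}

\begin{proof}
The set $S$ of these limits is compact in the product topology.
The functions $\bar e\mapsto(\bar e_k-\epsilon)_+$ are continuous on $S$, uniformly bounded, and tend to zero pointwise.
By the Riesz representation theorem and dominated convergence, they tend to zero weakly in $C(S)$.
By Mazur's theorem, some finite convex combination has supremum below $\epsilon'-\epsilon$, and its coefficients can be perturbed to rationals.
The $\limsup$ over $\lambda$ is attained at a point of $S$, which gives the claim.
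\end{proof}

\begin{theorem}\label{thm:main}
(i) If a bandit problem is not cryptographic, then for every $\epsilon>0$ some B-OPE ensemble has risk at most $\epsilon+2\alpha/n$ for all large $\lambda$ and all $n$.

(ii) If public-key encryption exists, there is a bandit problem with $\alpha=2$ on which every estimator has risk at least $1/4-o(1)$ along an infinite set of $\lambda$.

Hence all bandit problems are evaluable if and only if public-key encryption does not exist.
\end{theorem}

\begin{proof}
(i) Put $e_k(\lambda)=\E b_{W_k}^2$ and let $\bar e$ be a limit as in Lemma~\ref{lem:mazur}.
There are countably many rules, so along a further subsequence $\Lambda$ every $L_\lambda(w_j)$ has a limit $L_j$.
Then $\delta_k=\min_{j\le k}L_j-\inf_jL_j$ tends to zero.
By \eqref{eq:select}, $W_k$ has computational regret at most $\Delta$ on $\Lambda$ for every rational constant $\Delta>\delta_k$.
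Theorem~\ref{thm:regret} gives $\bar e_k\le K\delta_k\to0$.

Bias is linear in the weights.
Lemma~\ref{lem:mazur} and convexity therefore give an ensemble $W$ with $\E b_W^2\le\epsilon$ for large $\lambda$.
Since $L_\lambda(w_1)=-1$, we also have $\E\,\Ez W_k^2=L_\lambda(W_k)+2\,\E\,\Eo W_k\le2\alpha$ for large $\lambda$, and by convexity the same holds for $W$.
Given $\theta$ the $n$ summands are independent, so their variance adds at most $2\alpha/n$ to the risk.

(ii) Let the instance contain a hidden uniform sign $\xi$.
The environment plays the receiver, so the state is a public key and the latent variable is the secret key.
Policy $\pi_1$ plays the sender with $m=1$, and $\pi_0$ plays the sender with uniform $m$.
Thus $\alpha=2$.
The reward is $\mathbf 1\{m'=\xi\}$.

On the secure set, up to negligible errors, $V=(1+\xi)/2$, and a logged triple is a uniform bit $r$ together with a transcript of the message $\xi(2r-1)$.
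We may assume $\hat V\in[0,1]$.
A hybrid argument over the polynomially many logged triples shows that $\E[\xi\hat V]$ is negligible.
The risk is therefore $\E(\hat V-\frac12)^2-\E[\xi\hat V]+\frac14-o(1)\ge\frac14-o(1)$.
\end{proof}

Part (i) is also a barrier.
Any conjecture that implies that some bandit problem is not evaluable also implies public-key encryption.
One-way functions already prevent learning the ratio and the reward, by Proposition~\ref{prop:nuisance}, but it takes public-key encryption to prevent balancing.

Public-key encryption is believed to exist, so one may ask whether another method could succeed where B-OPE fails.
Say that two problems have the same \emph{design} if they induce the same joint law of the policies and the state circuit, so that they differ only in their rewards.
\emph{B-OPE with sample splitting} is the procedure of Section~\ref{sec:method} applied to an enumeration of the trained rules.

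\begin{theorem}\label{thm:complete}
Suppose that one estimator has limiting risk at most $\epsilon$, in the sense of $\limsup_\lambda$, on every problem with the same design as $G$.
Then for each $\epsilon'>4\epsilon$, some ensemble of B-OPE with sample splitting has risk at most $\epsilon'+2\alpha/n$ on $G$ for all large $\lambda$.
Here $n$ counts the triples that are weighted, and training uses polynomially many more.
\end{theorem}

The competing estimator is arbitrary.
It may fit reward models, be doubly robust, or depend on the rewards in any nonlinear way.

Next we show that the classifier's access to the code is what raises the threshold from one-way functions to public-key encryption.

\begin{theorem}\label{thm:blackbox}
Suppose estimators receive the code of $\pi_1$ but not of $\pi_0$.
Then all bandit problems are evaluable if and only if one-way functions do not exist.
This remains true if estimators may call $\pi_0$ as a black box.
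\end{theorem}

Finally we turn to sequential decisions, which \citet{sondhi2020} leave for future work.
In an \emph{episodic problem} the environment has private memory and interacts with the policy for $H(\lambda)$ steps, where $H$ is a polynomial.
The log records the trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ and a final reward $r\in\{0,1\}$.
In place of A\ref{a:overlap}, every trajectory is assumed at most $\alpha$ times as likely under $\pi_1$ as under $\pi_0$.
A policy is \emph{history-based} if it draws each action from the visible history using fresh coins.
A general policy may also keep private memory, such as an unlogged plan.

\begin{theorem}\label{thm:seq}
(i) All episodic problems with history-based policies are evaluable if and only if public-key encryption does not exist.

(ii) All episodic problems are evaluable if and only if key agreement does not exist.
\end{theorem}

Under this form of overlap, long horizons and hidden environment states do not change the threshold.
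Private memory in the policy moves it to key agreement.

\section{Related Work}\label{sec:related}

The relevant work falls into three groups: estimation with learned nuisance functions, balance as indistinguishability, and cryptographic dichotomies.

Doubly robust guarantees depend on the product of the errors for the ratio and the reward \citep{dudik2011,chernozhukov2018}.
\citet{gu2026} recently obtained sharper, optimal bounds for black-box learners that cover the case where one of the two functions cannot be estimated.
The other must still be well approximated by the learner's class.
Lower bounds such as those of \citet{robins1997} and \citet{jajoo2026} are information-theoretic, whereas every problem considered here is statistically easy.
The hard instance in Theorem~\ref{thm:blackbox} is a pseudorandom version of the example of Robins and Ritov.

Balancing weights control the bias over a specified class of rewards \citep{kallus2018}.
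Multicalibration gives related guarantees relative to a class that can be searched efficiently \citep{gopalan2022,kim2022}.
Here the reward is an arbitrary circuit with a secret description, and the issue is when balance against public tests extends to it.
The boosting step in Theorem~\ref{thm:complete} follows the regularity lemma of \citet{ttv2009} and its uniform version \citep{vz2013}.

The closest technical precedent is \citet{hnoss2020}.
They show that a two-party protocol with one-bit outputs either yields key agreement or has outputs that look independent given the transcript.
We borrow their idea of letting all efficient predictors compete and building a protocol from a near-winner, and Theorem~\ref{thm:seq}(ii) is our nearest result to theirs.
Their dichotomy has constant error, and both of its alternatives hold only infinitely often.
They ask whether that qualifier can be confined to one alternative.
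For OPE, Lemma~\ref{lem:mazur} does this, which is what makes our equivalences exact.
In addition, Theorem~\ref{thm:regret} is linear in the regret at every inverse-polynomial scale, and Theorem~\ref{thm:seq}(i) extracts a two-message scheme from a long interaction.

Lemma~\ref{lem:wager} below is a relative of the trapdoor pseudoentropy generators of \citet{bdrv2018}.
Its last step is the standard polarization of \citet{sv2003} and \citet{hr2005}, with the XOR lemma proved as in \citet{levin1987}.
Obtaining hard learning problems from encryption goes back to \citet{kv1994}, and learning by inverting one-way functions to \citet{il1990}.
To our knowledge, the computational complexity of OPE from samplers had not been characterized before.

\section{Conclusion}

Classifier-based weights do not need to recover the density ratio.
They need only be nearly as good as any efficient classifier, and the exceptions are problems that can be used for encryption.
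The results also suggest giving the classifier access to the internals of the policies, and logging any memory that a policy carries between steps.

The universal classifier is a theoretical device, and we have not optimized constants.
The ensemble coefficients are shown to exist but are not computed, and they and the exponent of the running time depend on the problem and on $\epsilon$.
Whether the absence of public-key encryption permits time polynomial in $1/\epsilon$ remains open.
So does a characterization by primitives that are secure for all large $\lambda$.

\appendix
\section{Appendix}

\subsection{Cited results and conventions}

We use two standard facts.
\begin{description}
\item[(F1)] One-way functions give a pseudorandom generator $\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ and pseudorandom functions $F_k:\{0,1\}^\lambda\to\{0,1\}$ \citep{hill1999,ggm1986}. In the standard version every PPT distinguisher has negligible advantage. In the infinitely-often version its advantage tends to zero along a subsequence.
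\item[(F2)] If infinitely-often one-way functions do not exist, then for every PPT sampler of pairs $(\theta,\mathcal D)$ there is a PPT map $\mathcal D\mapsto\theta'$ such that the total variation distance between $(\theta',\mathcal D)$ and $(\theta,\mathcal D)$ tends to zero \citep{il1989}.
\end{description}

A function bounded by a constant is \emph{efficient} if one algorithm approximates it within $1/M$, with probability at least $1-1/M$, in time $\mathrm{poly}(\lambda,M)$.
A kernel is efficient if it can be sampled within total variation $1/M$ in such time.
There are countably many efficient functions.
They are closed under Lipschitz maps and, by Monte Carlo, under averaging over efficient kernels.
Efficient kernels are closed under polynomially many iterations and, by rejection sampling, under reweighting by an efficient function bounded away from zero.
When an algorithm uses such an object, it uses an approximation with $M$ a sufficiently large polynomial.
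We ignore the exponentially small errors of sampling rational probabilities with fair coins.

\subsection{Proofs of technical results}

\subsubsection{From a betting advantage to encryption}

A \emph{wager} has three parts:
\begin{itemize}
\item a PPT interaction between a receiver and a sender, with transcript $v$ and receiver's view $\omega$, which includes $v$;
\item a symbol $y$ that the sender then computes in PPT from its own view;
\item an efficient reference kernel $p(\cdot\mid v)$.
\end{itemize}
A \emph{private bet} is an efficient function $g(\omega,y)\in[\frac12,2]$ that has mean one under $y\sim p(\cdot\mid v)$ for every $\omega$.
A \emph{public bet} is such a function $f(v,y)$ of $v$ and $y$ only.
In $\E\log g$ and $\E\log f$, the symbol is the sender's real one.

\begin{lemma}\label{lem:wager}
Let $\gamma(\lambda)\ge1/\mathrm{poly}(\lambda)$ be computable in polynomial time, and let $\Lambda$ be infinite.
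Suppose that some private bet has $\E\log g\ge\gamma$, and each public bet has $\E\log f\le10^{-6}\gamma$, for all large $\lambda\in\Lambda$.
Then an explicit protocol is secure on $\Lambda$.
It runs copies of the interaction in parallel, after which only the sender speaks.
\end{lemma}

\begin{proof}
Call a protocol \emph{weak} if $\E[mm']\ge1/2$, and each PPT $A\in[-1,1]$ has $|\E[mA]|\le1/48$, for all large $\lambda\in\Lambda$.
We build a weak protocol and then amplify it.

Run $N=\lceil800/\gamma\rceil$ independent copies of the interaction.
For large $\lambda\in\Lambda$ we have $\gamma\le\log2$, so $N\gamma\le801$.
If $m=1$, the sender sends the real symbols $y_1,\dots,y_N$.
If $m=-1$, it sends independent draws $y_j\sim p(\cdot\mid v_j)$.
Subscripts $+$ and $-$ refer to these two cases.

\emph{Correctness.}
The receiver approximates $S=\sum_jY_j$, where $Y_j=\log\frac{1+g(\omega_j,y_j)}2$, and outputs $m'=1$ if the result exceeds $4$.
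Since $\E_-e^S=1$, we have $\Pr_-(S\ge3)\le e^{-3}<0.05$.
Write $\ell=\log g$, so that $|\ell|\le\log2$.
Then
\[
Y=\ell/2+\log\cosh(\ell/2)\ge\ell/2+\ell^2/9,\qquad|Y|\le|\ell|.
\]
Hence $\nu=\E_+Y$ satisfies $\nu\ge\gamma/2$ and $\E_+Y^2\le9\nu$.
As $N\nu\ge400$, Chebyshev's inequality gives $\Pr_+(S\le5)\le9N\nu/(N\nu-5)^2<0.03$.
Thus $\E[mm']\ge0.92-o(1)$.

\emph{Secrecy.}
Replace $A$ by its mean over its coins, which is an efficient function.
Fix $\eta\in\{\pm1/24\}$ and define
\[
M_j=\E_-\big[e^{\eta A}\mid v_1,\dots,v_N,\ y_1,\dots,y_j\big],\qquad0\le j\le N,
\]
where the remaining symbols are integrated against $p$.
Let $f(v,y)$ be the mean of $M_j/M_{j-1}$ when $j$ is uniform on $\{1,\dots,N\}$, the pair $(v_j,y_j)$ is set to $(v,y)$, and all other pairs are real.
This function is efficient and lies in $[e^{-1/12},e^{1/12}]$.
It has mean one under $p(\cdot\mid v)$, because $M_{j-1}$ is the $p$-average of $M_j$ over $y_j$.
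So $f$ is a public bet.

The transcripts have the same law in both cases.
Jensen's inequality, used twice, and Hoeffding's lemma give
\begin{align*}
N\,\E\log f&\ge\sum_j\E_+\log\frac{M_j}{M_{j-1}}=\eta\,\E_+A-\E\log M_0\\
&\ge\eta\,\E_+A-\log\E_-e^{\eta A}\ge2\eta\,\E[mA]-\eta^2/2.
\end{align*}
Using both signs of $\eta$, we get $|\E[mA]|\le12\,(801\cdot10^{-6}+1/1152)<0.0201$.
Approximate sampling from $p$ adds $o(1)$, so the protocol is weak.

\emph{The XOR step.}
Run $t(\lambda)\le\mathrm{poly}(\lambda)$ copies of any weak protocol, with independent signs $m_i$ and transcripts $c_i$.
We claim that for every PPT $A\in[-1,1]$, every integer $d$ and all large $\lambda\in\Lambda$,
\begin{equation}\label{eq:xor}
|\E[m_1\cdots m_t\,A(c_1,\dots,c_t)]|<\beta:=\max(8^{-t},\lambda^{-d}).
\end{equation}
Suppose this fails infinitely often.
For a list $u$ of $i$ transcripts, put $\psi(u)=\E[m_{i+1}\cdots m_t\,A(u,c_{i+1},\dots,c_t)]$, and let $\beta_i=9^i\beta$.
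The function $\psi$ is efficient, and $\psi(u)=\E[m\,\psi(u,c)]$ for one fresh copy $(m,c)$.

Start from the empty list, for which $|\psi|\ge\beta_0$.
Given $u$ of length $i$ with $|\psi(u)|\ge\beta_i$, sample $\lceil\lambda/\beta\rceil$ transcripts $c$ and estimate each $\psi(u,c)$ within $\beta$.
If an estimate has modulus at least $2\beta_{i+1}$, append that $c$ and continue.
Otherwise stop.
Since $\beta_t>1$, with probability $1-o(1)$ we stop at some $i<t$ with
\[
|\psi(u)|\ge\beta_i,\qquad\Pr_c\big(|\psi(u,c)|>3\beta_{i+1}\big)\le\beta/4.
\]
Now predict $m$ from $c$ by $\operatorname{sign}\psi(u)\cdot\psi(u,c)/(3\beta_{i+1})$, clipped to $[-1,1]$.
Up to $o(1)$, its correlation with $m$ is at least $(\beta_i-\beta/4)/(3\beta_{i+1})\ge1/36$.
This contradicts weakness and proves \eqref{eq:xor}.

The \emph{$t$-fold XOR} of the protocol transmits a sign $m$ by appending $m\,m_1\cdots m_t$.
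The receiver multiplies this by its $t$ guesses.
Its correlation with $m$ is at least $2^{-t}$, for either value of $m$, while the adversary's is bounded by \eqref{eq:xor}.

\emph{Amplification.}
Take $t=\lceil2\log_2\lambda\rceil$.
Transmit the same $m$ through $\lambda4^t$ copies of the $t$-fold XOR, and decode by majority.
By Hoeffding's inequality the error probability is at most $e^{-\lambda/2}$.
By a hybrid argument and \eqref{eq:xor} with $d=7$, each adversary's correlation is eventually at most $\lambda4^t8^{-t}\le1/\lambda$.
This protocol is again weak.
Its $\lambda$-fold XOR has error probability at most $\lambda e^{-\lambda/2}$, and by \eqref{eq:xor} it is secure on $\Lambda$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

Consider the following wager.
The receiver draws $\theta$ from $G$, sends $x$, and plays the environment.
The sender draws a uniform $C\in\{0,1\}$ and plays $\pi_C$.
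Thus $v=(x,s,a)$, and $\omega$ also contains $\theta$ and $r$.
The symbol is a random sign $y$ with mean $w(x,s,a)/\alpha$ if $C=0$, and mean $-1/\alpha$ if $C=1$.
The reference kernel is a uniform sign.
For any bounded function $B$ of $\omega$,
\begin{equation}\label{eq:corr}
\E[yB]=\frac1{2\alpha}\,\E\big(\Ez[wB]-\Eo[B]\big)=\frac1{2\alpha}\,\E\,\Ez[(w-\rho)B].
\end{equation}

The function $b_w(\theta)$ is efficient, by simulation of the instance, and $|b_w|\le\alpha$.
So $g=1+y\,b_w(\theta)\,r/(4\alpha)$ is a private bet.
For $|t|\le1/2$ we have $t-t^2\le\log(1+t)\le t-t^2/4$.
The lower bound and \eqref{eq:corr} give
\[
\E\log g\ge\frac{\E b_w^2}{8\alpha^2}-\frac{\E b_w^2}{16\alpha^2}=\frac{\E b_w^2}{16\alpha^2}.
\]

Every public bet has the form $f=1+yB(v)$ with $B$ efficient and $|B|\le1/2$.
Since $C=0$ with probability one half, $\E B^2\ge\frac12\E\,\Ez B^2$.
The upper bound on the logarithm and \eqref{eq:corr} give
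\[
2\alpha^2\,\E\log f\le\E\,\Ez\Big[\alpha(w-\rho)B-\tfrac{\alpha^2}4B^2\Big]=\E\,\Ez\Big[(w-\rho)^2-\big(w-\tfrac\alpha2B-\rho\big)^2\Big].
\]
Clipping $w-\alpha B/2$ to $[0,\alpha]$ only moves it closer to $\rho$.
Approximating $B$ turns the clipped function into a weighting rule $w'$ and increases its loss by at most $\Delta$.
Therefore
\[
2\alpha^2\,\E\log f\le L_\lambda(w)-L_\lambda(w')+\Delta\le2\Delta\qquad\text{for all large }\lambda\in\Lambda.
\]

Put $\gamma=10^6\Delta/\alpha^2$ and $K=16\cdot10^6$.
Let $\Enc(G,w,\Delta)$ be the protocol that Lemma~\ref{lem:wager} builds from this wager, $g$ and $\gamma$.
It has two messages: the pairs $(x,s)$, and then everything that the sender says.
If $\E b_w^2>K\Delta$ on an infinite subset of $\Lambda$, both hypotheses of the lemma hold on that subset, so the scheme is secure there.
\qed

\subsubsection{Proof of Theorem~\ref{thm:complete}}

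We may assume that the given estimator $\mathcal A$ has values in $[0,1]$ and reads exactly $n_0=\mathrm{poly}(\lambda)$ triples.
Define $e_k$, $\bar e$, $\Lambda$ and $\delta_k$ as in the proof of Theorem~\ref{thm:main}, now for trained rules.
It suffices to show that
\begin{equation}\label{eq:goal}
\sqrt{\bar e_k}\le2\sqrt\epsilon+\sqrt{\delta_k},
\end{equation}
because Lemma~\ref{lem:mazur} and the variance bound then apply as before.

Write $w=W_k$, and let $\bar r(s,a)$ be the mean reward given $\theta$, $s$ and $a$.
For a function $q(s,a)\in[0,1]$, let $F(q)$ be the mean output of $\mathcal A$, given $\theta$, when the logged rewards are replaced by Bernoulli$(q)$ draws.
Define
\[
\Gamma(q)=F(\bar r)-F(q)-\Ez[w(\bar r-q)],\qquad I(q)=\Ez[wq]-\Eo[q].
\]
For every $q$,
\begin{equation}\label{eq:decomp}
b_w=\big(F(\bar r)-\Eo\bar r\big)-\big(F(q)-\Eo q\big)-\Gamma(q)+I(q).
\end{equation}

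\emph{Constructing $q$.}
Given $q$, draw a random function $f$ as follows.
Choose a position $i\le n_0$ uniformly and draw a log.
Keep the true rewards before position $i$ and use Bernoulli$(q)$ rewards after it.
Fix the coins of $\mathcal A$, and the coins and training logs of $w$.
Let $\mathcal A_c(s,a)$ be the output of $\mathcal A$ when $(s,a,c)$ is placed at position $i$, and put
\[
f(s,a)=n_0\big(\mathcal A_1(s,a)-\mathcal A_0(s,a)\big)-w(x,s,a).
\]
Telescoping over $i$ shows that $\Ez[(\bar r-q)f]$ has mean $\Gamma(q)$ over the draw of $f$.
The function $f$ is a circuit whose size is bounded by a polynomial that does not depend on $q$.
Independently, two runs of $\mathcal A$ and one further triple give an unbiased estimate $\hat\Gamma$ of $\Gamma(q)$ with $|\hat\Gamma|\le1+\alpha$.

Let $D=(1+\alpha)(n_0+\alpha)$, $\eta=1/(\lambda D^2)$ and $T=\lambda^2D^2$.
Start at $q_1=0$.
Let $q_{t+1}$ be $q_t+\eta\hat\Gamma_tf_t$ clipped to $[0,1]$, where $f_t$ and $\hat\Gamma_t$ are fresh draws for $q_t$.
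Then
\[
\E\,\Ez(\bar r-q_{t+1})^2\le\E\,\Ez(\bar r-q_t)^2-2\eta\,\E\Gamma(q_t)^2+\eta^2D^2.
\]
Let $q=q_t$ for a uniform $t\le T$.
Summing over $t$ gives $\E\Gamma(q)^2\le1/(2\eta T)+\eta D^2/2=1/\lambda$.
The circuit $q$ is built in polynomial time from $x$ and logged triples alone.

\emph{The remaining terms.}
Let $G'$ draw $\theta$ from $G$, build $q$ from simulated logs, and replace the reward by Bernoulli$(q)$.
This problem has the same design as $G$.
The guarantee for $\mathcal A$ on $G$ and $G'$, with Jensen's inequality, bounds the mean square of each of the first two terms of \eqref{eq:decomp} by $\epsilon+o(1)$.

A trained rule can also build $q$, and it can estimate $I(q)$ within $o(1)$ from fresh logs and the sampler $\pi_1$.
Let $w'$ output $w-I(q)\,q$, clipped to $[0,\alpha]$, using an independent call to $w$.
Since $I(q)=\Ez[(w-\rho)q]$ and $q^2\le1$, equation \eqref{eq:loss} gives
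\[
L_\lambda(w)-L_\lambda(w')\ge2\,\E I(q)^2-\E I(q)^2-o(1).
\]
Along $\Lambda$ the left side is at most $\delta_k+o(1)$, by \eqref{eq:select}.
Minkowski's inequality in \eqref{eq:decomp} now gives \eqref{eq:goal}.
\qed

\subsubsection{Proof of Theorem~\ref{thm:blackbox}}

\emph{Hardness.}
Take a single state and actions $(y,d)\in\{0,1\}^\lambda\times\{0,1\}$, and let $\pi_1$ be uniform.
The generator chooses one of two worlds with equal probability.
\begin{itemize}
\item In the first it draws a key $k$. Policy $\pi_0$ outputs $(y,F_k(y)\oplus c)$ with $y$ uniform and $c\sim\text{Bernoulli}(3/4)$. The reward is $d\oplus F_k(y)$, so $V=1/2$.
\item In the second, $\pi_0$ is uniform and the reward is an independent Bernoulli$(3/4)$, so $V=3/4$.
\end{itemize}
In both worlds $\alpha=2$.
If $F_k$ is replaced by a random function, the logs and the black-box calls have the same law in the two worlds unless some $y$ repeats, which has negligible probability.
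By (F1), the test $\hat V>5/8$ identifies the world with probability $1/2+o(1)$ along a subsequence.
Along it the risk is at least $1/128-o(1)$.

\emph{Easiness.}
Let $G$ use at most $\ell$ coins, where $\ell\ge\lambda$ is a polynomial, and let $\mu$ be the law of $\theta$.
Let $P_\theta$ be the law of one logged triple.
Let $\mathcal D$ consist of $\pi_1$ and $n=4\ell\lambda^2$ triples.
The estimator obtains $\theta'$ from (F2) and estimates $V(\theta')$ by simulation.
Up to an error $o(1)$, we may take $\theta'$ to be an exact posterior draw.
In particular, it has the same $\pi_1$ as $\theta$.

The marginal probability of $\mathcal D$ is at least the geometric mean of its joint probabilities with $\theta$ and with $\theta'$.
So the pair $(\theta,\theta')$ has probability at most
\[
\sqrt{\mu(\theta)\mu(\theta')}\,\Big(\sum\sqrt{P_\theta P_{\theta'}}\Big)^n\le\sqrt{\mu(\theta)\mu(\theta')}\;e^{-n\,\mathrm{TV}(P_\theta,P_{\theta'})^2/2}.
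\]
Since $(\sum_\theta\sqrt{\mu(\theta)})^2\le2^\ell$, we have $\mathrm{TV}(P_\theta,P_{\theta'})\le1/\lambda$ except with probability $2^\ell e^{-2\ell}$.

Suppose that this bound holds.
Let $\bar r'$ be the mean reward of $\theta'$ and $\rho$ the ratio of $\theta$, each set to zero where undefined.
The function $\rho\,(r-\bar r')$ is bounded by $\alpha$.
It has mean zero under $P_{\theta'}$, and mean $V(\theta)-\Eo\bar r'$ under $P_\theta$.
The state laws are within $1/\lambda$ of each other, so $|\Eo\bar r'-V(\theta')|\le1/\lambda$.
Hence $|V(\theta)-V(\theta')|\le(2\alpha+1)/\lambda$.
\qed

\subsubsection{Proof of Theorem~\ref{thm:seq}}

\emph{Hardness.}
For (i), a bandit is an episode with $H=1$.
For (ii), the proof of Theorem~\ref{thm:main}(ii) applies to a protocol with any number of messages, with the sender's state kept in the policy's private memory.

\emph{Easiness in (ii).}
Let $\rho(x,\tau)$ be the ratio of the probabilities that $\pi_1$ and $\pi_0$ answer $s_1,\dots,s_H$ with $a_1,\dots,a_H$.
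This is the likelihood ratio of the environment's whole view, and it is at most $\alpha$ on trajectories that can occur.
The proof of Theorem~\ref{thm:regret} therefore holds with $\tau$ in place of $(s,a)$, and now produces a key agreement protocol.
Let $W_k$ select among $w_1,\dots,w_k$ by estimating $L_\lambda(w_j)$ from simulations of $G$.
Then \eqref{eq:select} holds, and the proof of Theorem~\ref{thm:main}(i) is unchanged.

\emph{Easiness in (i).}
Suppose that public-key encryption does not exist.
Write $\tau_h=(s_1,a_1,\dots,s_h)$.
Let $\mathcal U=\{u_1\equiv1,u_2,\dots\}$ be the set of efficient functions $u(x,\tau_h,a)$ that are bounded below by a positive constant and have mean one under $\pi_0(\cdot\mid\tau_h)$.
Each defines an efficient history-based policy $\pi^u=u\pi_0$, whose likelihood ratio to $\pi_0$ is $U=\prod_hu(x,\tau_h,a_h)$.
Define the score
\[
J_\lambda(u)=\E\,\Eo\log U\le\log\E\,\Eo U\le\log\alpha.
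\]
Fix a rational $\epsilon\in(0,1]$ and an integer $\kappa\ge1$, and put
\[
\varphi=\min(1,\kappa/U),\qquad d_u(\theta)=\Eo[\varphi r]-\E_{\pi^u}[\varphi r],\qquad\delta=10^{-7}\epsilon^2.
\]
Both $\varphi$ and $U\varphi=\min(U,\kappa)$ are Lipschitz in $\log U$, which is a sum of $H$ efficient terms.
So they and $d_u$ are efficient.

Let $\Lambda$ be an infinite set along which, for every $u\in\mathcal U$, the quantity $\E d_u^2$ converges and $J_\lambda(u)$ has a limit $J(u)\in[-\infty,\log\alpha]$.
We claim that
\begin{equation}\label{eq:claim}
J(u)\ge\sup_{\mathcal U}J-\delta\quad\Longrightarrow\quad\lim_{\lambda\in\Lambda}\E d_u^2\le\epsilon.
\end{equation}

Suppose that $u$ violates \eqref{eq:claim}.
The variable $R=d_u(\theta)\,\varphi\,r\in[-1,1]$ then satisfies $\E\,\Eo R-\E\,\E_{\pi^u}R=\E d_u^2\ge\epsilon$ for large $\lambda\in\Lambda$.
Let $\eta=\epsilon/4$, and let $\omega_h$ consist of $\theta$, $\tau_h$ and the environment's memory at step $h$.
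Let $Z(\omega_h,a)$ be the mean of $e^{\eta R}$ when action $a$ is taken at $\omega_h$ and $\pi^u$ is followed afterwards.
Let $Z(\omega_h)$ be its average over $a\sim\pi^u$, and put $Z(\omega_{H+1})=e^{\eta R}$.
The function
\[
g(\omega_h,a)=Z(\omega_h,a)/Z(\omega_h)\in[e^{-1/2},e^{1/2}]
\]
is efficient and has mean one under $\pi^u$.

The environment's transitions do not depend on the policy.
Hence, under $\pi_1$ as well, $Z(\omega_h,a_h)$ is the conditional mean of $Z(\omega_{h+1})$ given $(\omega_h,a_h)$.
Jensen's inequality at each step, followed by Hoeffding's lemma, gives
\[
\sum_{h=1}^H\E\,\Eo\log g(\omega_h,a_h)\ge\eta\,\E\,\Eo R-\log\E\,\E_{\pi^u}e^{\eta R}\ge\eta\epsilon-\eta^2/2\ge\epsilon^2/5.
\]

Now consider this wager.
The receiver draws $\theta$ and a uniform step $h$, simulates $\pi_1$ by itself up to $s_h$, and sends $v=(x,\tau_h)$.
The sender's symbol is $a\sim\pi_1(\cdot\mid\tau_h)$, and the reference kernel is $\pi^u(\cdot\mid\tau_h)$.
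Because $\pi_1$ is history-based, the sender can draw this symbol from $v$ alone, and $(\omega_h,a)$ has its law under $\pi_1$.
So $g$ is a private bet with $\E\log g\ge\gamma:=\epsilon^2/(5H)$.
If $f$ is a public bet, then $uf\in\mathcal U$.
Hence, for large $\lambda\in\Lambda$,
\[
\E\log f=\frac{J_\lambda(uf)-J_\lambda(u)}H\le\frac{2\delta}H=10^{-6}\gamma.
\]
Lemma~\ref{lem:wager} gives a secure two-message protocol.
This contradiction proves \eqref{eq:claim}.

At level $k$, estimate $J_\lambda(u_1),\dots,J_\lambda(u_k)$ within $o(1)$ by simulating $G$, and select the function with the largest estimate.
Let $e_k(\lambda)$ be the mean of $d_u^2$ for the selected $u$.
Given a limit $\bar e$, pass to a further subsequence $\Lambda$ as above.
For all large $k$, the selected $u$ satisfies the hypothesis of \eqref{eq:claim} with probability tending to one, so $\bar e_k\le\epsilon$.
Lemma~\ref{lem:mazur} gives a distribution $\mu$ over finitely many levels with $\limsup_\lambda\sum_k\mu_ke_k(\lambda)<2\epsilon$.

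The estimator draws a level from $\mu$, selects $u$, and averages $\min(U,\kappa)\,r$ over $n$ logged episodes.
Given $\theta$ and $u$, each summand has second moment at most $\kappa\,\Ez U=\kappa$, and mean
\[
\E_{\pi^u}[\varphi r]=V(\theta)-d_u(\theta)-\Eo[(1-\varphi)r].
\]
By overlap and Markov's inequality, the last term is at most $\Pr_{\pi_1}(U>\kappa)\le\alpha/\kappa$.
The limiting risk is therefore at most $4\epsilon+2\alpha^2/\kappa^2+\kappa/n$, which can be made arbitrarily small.
\qed

\subsubsection{Proof of Proposition~\ref{prop:nuisance}}

Take a single state and actions $(y,y')\in\{0,1\}^{2\lambda}\times\{0,1\}^\lambda$.
Under both policies $y'$ is uniform and independent of $y$.
Under $\pi_1$, the string $y$ is the output of a pseudorandom generator on a fresh seed.
Under $\pi_0$, it is such an output or a uniform string, with equal probability.
The reward is $F_k(y')$ for a secret key $k$.

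We have $\rho\le2$ everywhere, and $\rho\ge2/(1+2^{-\lambda})$ on the range of the generator.
So $\Ez\rho^2=\Eo\rho\to2$.
A distinguisher can draw $k$ and simulate logs itself, so (F1) gives $\E\,\Eo w=\E\,\Ez w+o(1)$ for every trained rule.
By \eqref{eq:loss},
\[
\E\,\Ez(w-\rho)^2=\E\,\Ez(w-1)^2+1+o(1)\ge1-o(1).
\]
A fresh $y'$ appears in a polynomially long log with negligible probability.
By (F1), every bounded PPT prediction then has correlation $o(1)$ with $F_k(y')-\frac12$, so its mean squared error is at least $1/4-o(1)$.
\qed

\end{document}
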